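# A Direct Proof of Continuity for the Value Function of Switched Homogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we give a short proof of a theorem of Rinehart, Dahleh, and Kolmanovsky. It concerns asymptotically controllable switched systems with finitely many locally Lipschitz modes, each homogeneous of degree at least one, under a homogeneous running cost and quadratic switching costs. We prove that the value function is continuous by comparing two trajectories driven by the same switching law. The argument uses no value iteration and allows the switching costs to vanish. Uniform convergence of value iteration on the unit sphere then follows from an induction due to Rantzer. For this part, the switching costs must be positive, the initial function must be nonnegative and quadratically bounded, and each stage must either end in a switch or last a full period.

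**Index Terms**

Switched systems, Homogeneous systems, Value function, Value iteration

## I. INTRODUCTION

In this paper, we reprove the main result of [1]. For an asymptotically controllable continuous-time (CT) switched homogeneous system with positive switching costs, it states that the value function is continuous [1, Theorem 1] and is the uniform limit of value iteration on the unit sphere [1, Proposition 4]. These statements are Theorems 1 and 2 below, and the discrete-time (DT) convergence result is Corollary 1. The CT iteration requires a restriction on its stages, which is implicit in the proof in [1] and is explained in Remark 1.

In [1], continuity is reached through the algorithm. The CT problem is recast as a DT problem with a sampling input, and a convergence theorem of Rantzer [2] is applied. Each iterate is then shown to be continuous by a second limiting argument over nested time grids. Positive switching costs are needed to meet the hypothesis of [2].

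We replace these steps with one observation. Over a bounded time interval, a small relative change in the initial state causes a small *relative* change in the norm of the trajectory. Every term of the cost is therefore multiplied by a factor near one, however many switches occur. This gives continuity for all nonnegative switching costs. The only preparation is a change of time and a quadratic bound on the value function. Both are also needed in [1], and we shorten the proof of the bound.

Several ingredients are known. The change of time is due to Grüne [3]. Passing from pointwise to uniform controllability by compactness is standard; see [1, Proposition A.1] and compare [4, Proposition 1]. Following a nearly optimal input until the state is small, and then changing to a cheap input, is a standard way to prove continuity in exit-time problems; see [5]. Finding a small state by averaging the cost appears in [6] and [1, Proposition 2]. In [7], a common switching law is used to prove Lipschitz continuity for DT switched linear systems that are stable under all switching laws. Our contribution is to make the comparison multiplicative, so that it handles unstable modes and switching costs without counting switches.

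As an application, we recover the sampling and quantization results [1, Theorems 2 and 3], which specialize work of Tuna [8]. No result of the cited papers is assumed in the proofs.

## II. SWITCHED HOMOGENEOUS SYSTEMS

### A. Notation and Assumptions

As in [1], we use the standard dilation: a function $g$ is *degree-$d$ homogeneous* if $g(\alpha x)=\alpha^d g(x)$ for all $\alpha>0$. The unit sphere of $\mathbb{R}^n$ is denoted by $S^{n-1}$.

Let $Q$ be a finite set of modes, and consider

$$\dot y(\tau)=g_{\sigma(\tau)}(y(\tau)),\qquad y(0)=x\in\mathbb{R}^n. \tag{1}$$

A *switching law* $\sigma:[0,\infty)\to Q$ is right-continuous and piecewise constant, with finitely many switches in each bounded interval. The following assumptions are in force for all CT results.

*Assumption 1:* Each $g_i$ is locally Lipschitz and degree-$d_i$ homogeneous, with $d_i\ge1$.

*Assumption 2:* For every $x$, some switching law gives $y(\tau)\to0$.

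Assumption 2 is the only part of asymptotic controllability that we use.

### B. The Cost

Fix constants $K_{ij}\ge0$ with $K_{ii}=0$. The cost and value function of [1] are

$$J(x,\sigma)=\int_0^\infty\|y(\tau)\|^{1+d_{\sigma(\tau)}}\,d\tau+\sum_{\tau>0}K_{\sigma(\tau^-)\sigma(\tau)}\|y(\tau)\|^2,\qquad J_i^*(x)=\inf_{\sigma(0)=i}J(x,\sigma). \tag{2}$$

A trajectory that escapes in finite time has infinite cost. By uniqueness of solutions, $J_i^*(0)=0$, and a trajectory starting from $x\neq0$ never reaches the origin.

## III. VALUE ITERATION IN DISCRETE TIME

This section is not used in the proof of Theorem 1.

Consider a system $x(t+1)=f(x(t),u(t))$ with incremental cost $L\ge0$. The state space is arbitrary, and the set of admissible inputs may depend on the state. The Bellman equation and value iteration are

$$V^*(x)=\inf_u\{L(x,u)+V^*(f(x,u))\}, \tag{3}$$

$$V^{k+1}(x)=\inf_u\{L(x,u)+V^k(f(x,u))\}. \tag{4}$$

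The value function $\inf\sum_t L(x(t),u(t))$ satisfies (3), as one sees by separating the first input. The next estimate is a form of the one in [2].

*Proposition 1:* Let $V^*$ be a finite nonnegative solution of (3), and suppose that $V^*(f(x,u))\le\gamma L(x,u)$ for some $\gamma>0$ and all $x,u$. If $V^0\ge0$ and $|V^0-V^*|\le\beta V^*$, then

$$|V^k-V^*|\le\beta q^kV^*,\qquad q=\frac{\gamma}{1+\gamma}.$$

*Proof:* Put $B=L+V^*\circ f$, so that $V^*\circ f\le qB$. If the claim holds for $k$, then

$$(1-\beta q^{k+1})B\le L+V^k\circ f\le(1+\beta q^{k+1})B.$$

Taking the infimum over $u$ gives the claim for $k+1$. When the factor on the left is negative, the lower bound follows instead from $V^{k+1}\ge0$. ■

*Corollary 1:* Let $x\in\mathbb{R}^n$ and $u\in U$, and let $f$ and $L$ be homogeneous in $x$ of degrees $1$ and $d>0$. Suppose that $f$ is bounded and $L\ge\lambda>0$ on $S^{n-1}\times U$, and that the value function $V^*$ is bounded on $S^{n-1}$. If $0\le V^0(x)\le b\|x\|^d$ for some $b$, then $V^k\to V^*$ uniformly on bounded sets, at a geometric rate.

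*Proof:* Homogeneity gives constants $F,M>0$ with $\|f(x,u)\|\le F\|x\|$ and $\lambda\|x\|^d\le V^*(x)\le M\|x\|^d$. Apply Proposition 1 with $\gamma=MF^d/\lambda$ and $\beta=1+b/\lambda$. ■

The same proof applies when the state includes a mode from a finite set.

## IV. THE VALUE FUNCTION IN CONTINUOUS TIME

### A. Reduction to Degree 1

Following [1] and [3], set $\tilde g_i(z)=\|z\|\,g_i(z/\|z\|)$ and $\tilde g_i(0)=0$, and consider

$$\dot z(s)=\tilde g_{\sigma(s)}(z(s)),\qquad \tilde J(x,\sigma)=\int_0^\infty\|z(s)\|^2ds+\sum_{s>0}K_{\sigma(s^-)\sigma(s)}\|z(s)\|^2, \tag{5}$$

with $z(0)=x$. The $\tilde g_i$ are degree-1 extensions of Lipschitz functions on the sphere, so they share a global Lipschitz constant $\Lambda>0$. If $z$ and $z'$ start from $x$ and $x'$ under the same law, Gronwall's inequality gives

$$\|z'(s)-z(s)\|\le e^{\Lambda s}\|x'-x\|,\qquad e^{-\Lambda s}\|x\|\le\|z(s)\|\le e^{\Lambda s}\|x\|. \tag{6}$$

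*Proposition 2:* $J_i^*(x)=\inf_{\sigma(0)=i}\tilde J(x,\sigma)$. In particular, $J_i^*$ is degree-2 homogeneous.

*Proof:* Let $x\ne0$. The substitution $ds=\|y\|^{d_\sigma-1}d\tau$ identifies finite pieces of trajectories of (1) and (5), and it preserves switching states and costs. It remains to match the infinite horizons for laws of finite cost.

If $s$ stays bounded, then $\|z\|$ is bounded away from zero by (6), so $\tau=\int\|z\|^{1-d_\sigma}ds$ stays bounded. Conversely, if $\int_0^\infty\|z\|^2ds<\infty$, then $\|z\|\le1$ on a set of infinite measure. On that set $d\tau/ds\ge1$, so $\tau\to\infty$. ■

From now on, laws and trajectories refer to (5).

### B. Quadratic Bounds

A *program* $w$ consists of times $0=s_0<s_1<\dots<s_m$, with $s_m\ge1$, and modes $i_0,\dots,i_m$. It holds mode $i_{k-1}$ on $[s_{k-1},s_k)$ and passes to $i_k$ at time $s_k$. Consecutive modes may coincide.

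Let $c_w(x)$ be the cost incurred on $[0,s_m]$, and let $z_w(x)$ be the final state. These are continuous in $x$ and the times, and homogeneous in $x$ of degrees 2 and 1. Since $s_m\ge1$, an infinite chain of programs is a switching law.

*Proposition 3:* There is a constant $C$ such that $\|x\|^2/(2\Lambda)\le J_i^*(x)\le C\|x\|^2$ for all $x$ and $i$.

*Proof:* The lower bound follows from (6). For $C>0$, let $E_C$ be the set of $(x,i)\in S^{n-1}\times Q$ for which some program starting in mode $i$ satisfies

$$c_w(x)<C\left(\|x\|^2-\|z_w(x)\|^2\right). \tag{7}$$

The sets $E_C$ are open and increase with $C$. Every $(x,i)$ belongs to one of them: hold mode $i$ for one unit of time, steer into the open unit ball using Assumption 2, and take $C$ large. By compactness, a single $E_C$ equals $S^{n-1}\times Q$.

By homogeneity, a program satisfying (7) is then available from every nonzero state and every mode. Chain such programs. The right-hand sides of (7) telescope, so the total cost is at most $C\|x\|^2$. ■

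### C. Continuity

We can now prove the main theorem.

*Theorem 1:* Under Assumptions 1 and 2, and for any switching costs $K_{ij}\ge0$, each $J_i^*$ is continuous on $\mathbb{R}^n$. Moreover, for all $x\ne0$, all $x'$, and all $T>0$,

$$J_i^*(x')\le\rho^2\left(1+\frac CT\right)J_i^*(x),\qquad\text{where }\ \rho=1+e^{2\Lambda T}\frac{\|x'-x\|}{\|x\|}. \tag{8}$$

*Proof:* Take a law $\sigma$ with $\sigma(0)=i$ and finite cost $c=\tilde J(x,\sigma)$. Let $z$ and $z'$ be its trajectories from $x$ and $x'$. By (6),

$$\|z'(s)\|\le\rho\,\|z(s)\|\qquad\text{for }0\le s\le T.$$

Since $\int_0^T\|z\|^2ds\le c$, some $t\in[0,T]$ has $\|z(t)\|^2\le c/T$. Starting from $x'$, follow $\sigma$ through time $t$. Each running or switching cost is at most $\rho^2$ times its counterpart along $z$, so this part costs at most $\rho^2c$. Continuing nearly optimally from $z'(t)$ and using Proposition 3, we obtain

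$$J_i^*(x')\le\rho^2c+C\|z'(t)\|^2\le\rho^2\left(1+\frac CT\right)c.$$

The infimum over $\sigma$ gives (8).

Now let $x'\to x$ in (8), and also in (8) with the two points exchanged. This gives

$$\frac{J_i^*(x)}{1+C/T}\le\liminf_{x'\to x}J_i^*(x')\le\limsup_{x'\to x}J_i^*(x')\le\left(1+\frac CT\right)J_i^*(x).$$

Letting $T\to\infty$ proves continuity at $x\neq0$. Continuity at the origin follows from Proposition 3. ■

### D. Convergence of Value Iteration

Let $h_i(x,\theta)$ be the state of (5) after time $\theta$ in mode $i$. Holding mode $i$ for this time and then passing to mode $j$ costs

$$l(x,\theta,i,j)=\int_0^\theta\|h_i(x,s)\|^2ds+K_{ij}\|h_i(x,\theta)\|^2.$$

Fix $T_0>0$. Let $A_i$ be the set of *stages* $(j,\theta)\in Q\times[0,T_0]$ with $j\ne i$ or $\theta=T_0$. Value iteration is

$$J_i^{k+1}(x)=\inf_{(j,\theta)\in A_i}\left\{l(x,\theta,i,j)+J_j^k(h_i(x,\theta))\right\}. \tag{9}$$

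*Theorem 2:* Suppose that Assumptions 1 and 2 hold and that $K_{ij}>0$ for $i\ne j$. If $0\le J_i^0(x)\le b\|x\|^2$ for some $b$, then $J_i^k\to J_i^*$ uniformly on bounded sets, at a geometric rate.

*Proof:* For every $j$ and every $\theta>0$, concatenation gives

$$J_i^*(x)\le l(x,\theta,i,j)+J_j^*(h_i(x,\theta)). \tag{10}$$

By Theorem 1, this extends to $\theta=0$. Conversely, every law starting in mode $i$ begins with a stage in $A_i$, obtained by cutting it at the earlier of its first switch and $T_0$. Hence $J^*$ is a fixed point of (9).

By (6), every stage in $A_i$ satisfies

$$l(x,\theta,i,j)\ge\lambda\|h_i(x,\theta)\|^2,\qquad\lambda=\min\Big\{T_0e^{-2\Lambda T_0},\ \min_{p\ne r}K_{pr}\Big\}>0.$$

In view of Proposition 3, Proposition 1 applies on $\mathbb{R}^n\times Q$ with $\gamma=C/\lambda$ and $\beta=1+2\Lambda b$. ■

*Remark 1:* Iteration (9) is the one analyzed in the proof of [1, Proposition 4], where stages outside $A_i$ are given infinite cost. The displayed iteration [1, (12)] allows all of $Q\times[0,T_0]$, including the free stage $(i,0)$. Its iterates are therefore nonincreasing and can converge to $J^*$ only if $J^0\ge J^*$. In particular, they never move from $J^0=0$. When $J_i^*(x)\le J_i^0(x)\le b\|x\|^2$, induction using (10) places them between $J^*$ and the iterates of (9). Theorem 2 thus gives their convergence as well.

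## V. APPLICATION TO SAMPLED AND QUANTIZED CONTROL

In this section, the switching costs need only be nonnegative.

### A. Sampling

As in [1] and [8], let $f_i(x)$ be the state of (1) after time $T_0\|x\|^{1-d_i}$ in mode $i$, with $f_i(0)=0$. Let $V_i^*$ be the value function of the DT problem in which the move from $(x,i)$ to $(f_i(x),j)$ costs

$$L(x,i,j)=(T_0+K_{ij})\|x\|^2.$$

For $x\ne0$, we have $f_i(x)=h_i(x,\theta)$, where $\theta$ solves

$$\int_0^\theta\left(\frac{\|h_i(x,s)\|}{\|x\|}\right)^{1-d_i}ds=T_0.$$

By (6), this equation has a unique solution for small $T_0$. Uniformly in $x$, $i$, and $j$,

$$\theta=(1+O(T_0))\,T_0,\qquad l(x,\theta,i,j)=(1+O(T_0))\,L(x,i,j). \tag{11}$$

For each $i$, $\theta$ is a continuous function of $x/\|x\|$, so $f_i$ is continuous and degree-1 homogeneous.

*Theorem 3:* Under Assumptions 1 and 2, $V_i^*\to J_i^*$ uniformly on $S^{n-1}$ as $T_0\to0$.

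*Proof:* Each DT mode sequence defines a switching law for (5), which we call a *sampled law*. By (11), its DT and CT costs agree up to a factor $1+O(T_0)$. Fix $\epsilon>0$ and put $W_i=(1+\epsilon)J_i^*$. It suffices to show that, for all small $T_0$, every $(x,i)$ admits a sampled law with CT cost at most $W_i(x)$.

Given $(x,i)\in S^{n-1}\times Q$, choose a law of cost less than $W_i(x)$. Its trajectory has $\liminf_{s\to\infty}\|z(s)\|=0$. Cutting it at a suitable time therefore gives a program $w$, with final mode $j$, such that

$$c_w(x)<W_i(x)-W_j(z_w(x)). \tag{12}$$

By Theorem 1, there is an $\eta>0$ such that (12) persists when $x$ is moved by less than $\eta$ and each of $s_1,\dots,s_m$ is delayed by less than $\eta$. Take $\eta$ smaller than every gap $s_k-s_{k-1}$.

Finitely many of these neighborhoods cover $S^{n-1}\times Q$. For small $T_0$, every $\theta$ in (11) is smaller than all of their radii. Postponing each $s_k$ to the next sampling instant then preserves (12). By homogeneity, such a sampled program exists from every nonzero state and every mode. Chaining these programs and summing (12) gives the required law. ■

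### B. Quantization

Fix $T_0$ small enough that the preceding construction applies and $V_i^*$ is bounded on $S^{n-1}$. Let $\Theta$ be a degree-1 homogeneous map with $\|\Theta x-x\|\le\delta\|x\|$. For example, $\Theta$ may round the direction of $x$ to a finite $\delta$-net of the sphere.

Let $\hat V_i^*$ be the value function obtained by replacing $f_i$ with $\Theta f_i$, and choose

$$u(x,i)\in\operatorname*{argmin}_j\{L(x,i,j)+\hat V_j^*(\Theta f_i(x))\}.$$

Let $V_i^u$ be the cost of this feedback on the unquantized sampled system.

*Theorem 4:* Under Assumptions 1 and 2, with $T_0$ fixed as above, both $\hat V_i^*$ and $V_i^u$ tend to $V_i^*$ uniformly on $S^{n-1}$ as $\delta\to0$. For small $\delta$, the sampled closed-loop system is asymptotically stable.

*Proof:* Since $Q$ is finite, value iteration for $V^*$ from zero has continuous iterates. Thus $V_i^*$ is continuous by Corollary 1. Given $\epsilon\in(0,1)$, uniform continuity on bounded sets and homogeneity give, for small $\delta$,

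$$|V_j^*(\Theta f_i(x))-V_j^*(f_i(x))|\le\epsilon L(x,i,j).$$

By the Bellman equation, $V_i^*(x)-V_j^*(\Theta f_i(x))$ is then at most $(1+\epsilon)L$ for every $j$, and at least $(1-\epsilon)L$ for some $j$. Sum these bounds along quantized trajectories, noting that those of finite cost tend to zero. The result is

$$(1-\epsilon)\hat V_i^*\le V_i^*\le(1+\epsilon)\hat V_i^*.$$

The last two displays show that $|\hat V_j^*(\Theta f_i(x))-V_j^*(f_i(x))|\le\eta\|x\|^2$, where $\eta\to0$ as $\delta\to0$. Hence $u=u(x,i)$ satisfies

$$L(x,i,u)+V_u^*(f_i(x))\le V_i^*(x)+2\eta\|x\|^2.$$

Since $L\ge T_0\|x\|^2$, summing along the closed loop gives $(1-2\eta/T_0)V_i^u\le V_i^*\le V_i^u$ once $2\eta<T_0$. This also bounds $\sum_t\|x(t)\|^2$ by a constant multiple of $\|x(0)\|^2$, which proves asymptotic stability. ■

## VI. AN EXAMPLE

Theorem 1 cannot be strengthened to local Lipschitz continuity, even for linear modes. Let $r>1$, and take

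$$g_1(y)=(-y_1,\ ry_2),\qquad g_2(y)=-y,\qquad K_{12}=K_{21}=1.$$

From $(1,a)$, the first coordinate contributes $1/2$ to the running cost under every law, and $J_1^*(1,0)=1/2$. If $a\ne0$, a law of finite cost starting in mode 1 must switch. A first switch at time $s$ costs

$$e^{-2s}+a^2e^{2rs}\ge\left(e^{-2s}\right)^{\frac r{1+r}}\left(a^2e^{2rs}\right)^{\frac1{1+r}}=|a|^{\frac2{1+r}}.$$

Thus $J_1^*(1,a)-J_1^*(1,0)\ge|a|^{2/(1+r)}$. Since $r$ may be arbitrarily large, no single Hölder exponent is valid for the whole class of systems.

## VII. CONCLUSIONS

Under Assumptions 1 and 2, continuity of the value function follows from a quadratic bound and a relative comparison of two trajectories. Positive switching costs are needed only for value iteration, where they prevent stages of zero length from being free.
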